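Claude

*Autonomous unpublished manuscript*

90C25, 90C30

# A short proof of Craven's sufficient Fritz John conditions

Craven showed that the Fritz John conditions at a feasible point of a cone-constrained program suffice for a local minimum, if the objective is pseudoconvex, the non-affine constraints are strictly cone-convex, the multipliers of these functions are not all zero, and the affine constraint satisfies a regularity condition. This theorem is proved here by evaluating one linear functional at one point. No alternative theorem, separation theorem, or division into cases is used. The regularity condition is not needed, and the minimum is global. An example shows that Craven's further theorem, on nonconvex equality constraints, requires a different hypothesis on the objective.

## 1. Introduction

Craven [1, Theorem 1] carried a sufficiency theorem of Gulati [2] from polyhedral cones in finite dimensions to closed convex cones in real or complex Banach spaces. From a feasible point better than the candidate, he constructs a solution of a homogeneous system of cone inequalities. He then invokes a generalization of Motzkin's alternative theorem, which brings with it a hypothesis of surjectivity or weak * closedness.

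A more direct method is to apply the multiplier equation to the displacement towards the better point, and find the sign of each term. For Kuhn-Tucker conditions this method is classical; see Mangasarian [5]. The closest Fritz John versions for cones that I know are two finite-dimensional results of Ivanov. In [4, Theorem 5], the constraint weighted by its multiplier is assumed strictly pseudoconvex whenever that multiplier is nonzero, and the terms are estimated separately. In [3, Theorem 2], the derivatives along the displacement are assumed interior to certain cones, and lemmas on polar cones are applied to their product. Neither result contains Craven's theorem, whose affine constraint has no such strictness. The argument of [4] can be adapted to it, using four sign estimates, a lemma to pass from strict cone-convexity to strict scalar inequalities, and a distinction according to which multiplier is nonzero.

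The proof in Section 3 replaces these steps by one identity, together with the fact that a linear functional with a local minimum is zero. That fact is standard (compare [3, Lemma 2]), and the use of a product cone comes from [1] and [3]. The change is in the point at which the multipliers are evaluated. It is formed from the convexity remainders of the constraints, instead of their linearizations, so that the hypotheses say directly that it is an interior point. Compared with [1], this removes the alternative theorem and its hypothesis. Compared with the direct method, of which it is a rearrangement, the saving is smaller, and consists of the separate estimates and the cases.

## 2. Preliminaries

The spaces $X, Y, Z, W$ are real or complex normed spaces, and $S \subset Y$, $T \subset Z$, $N \subset W$ are convex cones. A point $a$ of an open set $U \subset X$ is fixed. The scalar function $f$ on $U$, and the maps $g : U \to Y$ and $h : U \to Z$, have Gâteaux derivatives at $a$ which are linear over $\mathbf{R}$. The map $k : X \to W$ is continuous and affine over $\mathbf{R}$, so that $k'(a)(x-a) = k(x) - k(a)$. Write $\mathbf{R}_+ = [0,\infty)$, and write $S^*$ for the set of continuous linear functionals on $Y$ whose real parts are nonnegative on $S$; likewise $T^*$ and $N^*$.

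The problem is

$$\text{(P)} \qquad \text{minimize } \operatorname{re} f(x) \quad \text{subject to} \quad x \in U,\ -g(x) \in S,\ h(x) = 0,\ -k(x) \in N ,$$

and a point satisfying these constraints is *feasible*. The Fritz John conditions at $a$ are

$$\text{(F)} \qquad \begin{gathered} \operatorname{re}\,[\,rf'(a) + vg'(a) + wh'(a) + mk'(a)\,] = 0 , \\ \operatorname{re} vg(a) = 0 , \qquad \operatorname{re} mk(a) = 0 , \\ r \in \mathbf{R}_+ , \quad v \in S^* , \quad w \in T^* , \quad m \in N^* . \end{gathered}$$

A complex linear functional vanishes when its real part does, since $v(y) = \operatorname{re} v(y) - i \operatorname{re} v(iy)$. Nothing is lost, therefore, by regarding every space as real and replacing $f, v, w, m$ by their real parts. This is done from now on, and "re" is dropped.

The function $f$ is *pseudoconvex* at $a$ if $f'(a)(x-a) < 0$ for every $x \in U$ with $f(x) < f(a)$. Put

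$$\Delta g(x) = g(x) - g(a) - g'(a)(x-a) .$$

Then $g$ is *$S$-convex* at $a$ if $\Delta g(x) \in S$ for all $x \in U$, and *strictly $S$-convex* at $a$ if $\Delta g(x) \in \operatorname{int} S$ for all $x \in U \setminus \{a\}$. The same notation and terms apply to $h$ and $T$. (The definition printed in [1] does not exclude $x = a$, and would literally force $S = Y$. Excluding this point only weakens the hypothesis.)

## 3. Sufficiency of the Fritz John conditions

**THEOREM 1.** *Let $a$ be feasible for* (P). *Suppose that, at $a$, $f$ is pseudoconvex, $g$ is strictly $S$-convex, and $h$ is strictly $T$-convex. If* (F) *holds with $r, v, w$ not all zero, then $a$ is a global minimum of* (P).

REMARK. This contains Theorem 1 of [1], for real and for complex spaces. That theorem assumes also complete spaces, closed cones, and a surjectivity or closedness condition on $[k'(a)\ \ k(a)]$, and it asserts a local minimum.

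Proof. Suppose that $x$ is feasible and $f(x) < f(a)$. Then $x \neq a$, and the three convexity hypotheses say that

$$e = \bigl(-f'(a)(x-a),\ \Delta g(x),\ \Delta h(x)\bigr)$$

is an interior point of $\mathbf{R}_+ \times S \times T$. On this cone the linear functional $\lambda(t,y,z) = rt + vy + wz$ is nonnegative. But (F) and the feasibility of $a$ and $x$ give

$$(1) \qquad \begin{aligned} \lambda(e) &= vg(x) - [\,rf'(a) + vg'(a) + wh'(a)\,](x-a) \\ &= vg(x) + mk'(a)(x-a) \\ &= vg(x) + mk(x) \ \le\ 0 . \end{aligned}$$

Hence $\pm\lambda(u) = \lambda(e \pm u) - \lambda(e) \ge 0$ for all sufficiently small $u \in \mathbf{R} \times Y \times Z$. So $\lambda = 0$, that is, $r, v, w$ are all zero, a contradiction. ∎

REMARKS. The three equalities in (1) use, in order, $vg(a) = 0$ with $h(x) = h(a) = 0$; the first equation of (F); and $mk(a) = 0$ with $k$ affine. Thus (1) holds at every feasible $x$, with no appeal to convexity.

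Feasibility of $a$ is tacit in [1]. The conclusion requires it, and the other hypotheses do not imply it. For instance, take $U = X = Y = Z = \mathbf{R}$, $S = T = \mathbf{R}_+$, $W = \{0\}$, $f(x) = x$, and $g(x) = h(x) = x^2 - 1$. Then (F) holds at the infeasible point $a = 0$, with $r = v = 0$ and $w = 1$.

Since only real linearity is used, $X$ may be the real space of pairs $(z, \bar z)$ considered in Theorem 2 of [1]. In the complex notation of that theorem, the derivative of $g$ in the direction $(p, \bar p)$ is $g_z p + g_{\bar z} \bar p$, and

$$\operatorname{re}\bigl[\bar v\,(g_z p + g_{\bar z}\bar p)\bigr] = \operatorname{re}\bigl[(\bar v g_z + v\,\overline{g_{\bar z}})\,p\bigr] .$$

The same holds for $f, h, k$. The system (FM) of [1] therefore implies (F), and that theorem also follows, without its regularity condition.

The next result is Theorem 3 of [1], again with no regularity condition and with a global conclusion.

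**THEOREM 2.** *Let $a$ be feasible for* (P). *Suppose that, at $a$, $f$ is pseudoconvex, $g$ is strictly $S$-convex, and $h$ is $T$-convex. If* (F) *holds with $r, v$ not both zero, then $a$ is a global minimum of* (P).

Proof. Suppose that $x$ is feasible and $f(x) < f(a)$, and define $e$ and $\lambda$ as before. The first two components of $e$ form an interior point $e_0$ of $\mathbf{R}_+ \times S$. On this cone $\lambda_0(t,y) = rt + vy$ is nonnegative. By (1) and the $T$-convexity of $h$,

$$\lambda_0(e_0) = \lambda(e) - w\Delta h(x) \le 0 .$$

Hence $\pm\lambda_0(u) = \lambda_0(e_0 \pm u) - \lambda_0(e_0) \ge 0$ for all small $u$. So $r$ and $v$ are both zero, a contradiction. ∎

## 4. Equality constraints without convexity

Let the spaces be real, and omit the constraint involving $k$. Section 4 of [1] replaces convexity of $h$ by a local parametrization of the set where $h$ vanishes. Call $\varphi$ a *parametrization at $a$* if it maps an open neighbourhood $Q$ of $0$ in $\ker h'(a)$ onto $\{x \in U_0 : h(x) = 0\}$, for some neighbourhood $U_0 \subset U$ of $a$, and is Fréchet differentiable at $0$, with $\varphi(0) = a$ and $\varphi'(0)\zeta = \zeta$ for all $\zeta \in \ker h'(a)$.

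Theorem 4 of [1] asserts a local minimum under strict $S$-convexity of $g \circ \varphi$ and pseudoconvexity of $f$ itself. In that form it does not hold. Take $U = X = \mathbf{R}^2$, $Y = Z = \mathbf{R}$, $S = T = \mathbf{R}_+$, $a = 0$, and

$$f(x) = x_2 , \qquad g(x) = x_1^2 - 1 , \qquad h(x) = -x_2 - x_1^2 , \qquad \varphi(t,0) = (t, -t^2) .$$

Here $f$ is linear, $h$ is smooth with $h'(0)$ surjective, and $(g \circ \varphi)(t,0) = t^2 - 1$ is strictly convex. Also (F) holds with $r = w = 1$ and $v = 0$. Yet for $0 < |t| \le 1$ the point $\varphi(t,0)$ is feasible, and $f$ takes there the value $-t^2 < f(a)$. The step which fails is the transfer of pseudoconvexity from $f$ to $f \circ \varphi$. Craven's reduction is valid when the hypothesis is placed on $f \circ \varphi$, and the chain rule is available.

**THEOREM 3.** *In real spaces, with $k$ omitted, let $a$ be feasible for* (P), *let $f$ and $g$ be Fréchet differentiable at $a$, let $h'(a)$ be surjective, and let $\varphi$ be a parametrization at $a$. Suppose that, at $0$, $f \circ \varphi$ is pseudoconvex and $g \circ \varphi$ is strictly $S$-convex. If* (F) *holds with $r, v, w$ not all zero, then $a$ is a local minimum of* (P).

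Proof. If $r$ and $v$ were both zero, then $wh'(a) = 0$, and surjectivity would give $w = 0$. So they are not both zero. Restricting (F) to $\ker h'(a)$ and using the chain rule gives

$$r(f \circ \varphi)'(0) + v(g \circ \varphi)'(0) = 0 , \qquad v(g \circ \varphi)(0) = 0 .$$

By Theorem 1, with $Z = W = \{0\}$, the point $0$ minimizes $f \circ \varphi$ on $\{\zeta \in Q : -g(\varphi(\zeta)) \in S\}$. The image of this set under $\varphi$ is the set of feasible points in $U_0$. ∎
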